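\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\LOO}{\widehat L^{\mathrm{LOO}}}

\title{Deterministic Leave One Out Bounds from the Pseudo-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

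\begin{abstract}
We consider deterministic proper leave-one-out prediction with an arbitrary class of experts, an arbitrary label space, and an arbitrary loss with values in $[0,1]$. Suppose that the loss class has pseudo-dimension $d_\ell$ and dual pseudo-dimension $d_\ell^*$. We construct one deterministic rule whose excess loss, on every sample of size $n$ with best average loss $\widehat L^*$, is at most a universal constant times
\[
\sqrt{\frac{\widehat L^*D}{n}}+\frac Dn,
\qquad D=d_\ell\,d_\ell^*\log^7 n .
\]
The bound does not depend on the number of experts, the number of labels, or any modulus of continuity. For real-valued experts and losses that increase with the absolute error, $d_\ell^*\le2$. This proves the pseudo-dimension conjecture of Gao and Qian up to a polylogarithmic factor in $n$. In their setting we remove that factor for randomized rules, and for deterministic rules when the loss is Lipschitz and the pseudo-dimension is at least $\log n$. The conjecture without logarithms remains open in general.
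\end{abstract}

\section{Introduction}

A learner sees all but one of $n$ examples and names an expert from a known class. It pays the loss of that expert on the missing example. This is repeated for each example, and the total is compared with the loss of the best expert on the whole sample. A learner who may toss coins can train on random subsamples and appeal to uniform convergence. A deterministic learner cannot, because the sample is chosen after the rule. Do the usual dimensions of learning theory still control its leave-one-out (LOO) loss?

For binary labels on known inputs they do. The one-inclusion rule of Haussler, Littlestone, and Warmuth~\cite{HLW} makes at most $d$ mistakes on a realizable sample, where $d$ is the VC dimension. Long~\cite{Long} treated samples on which the best classifier makes $k$ mistakes. Mathiasen, Qian, and Zhivotovskiy~\cite{MQZ} obtained the optimal bound $k+O(\sqrt{kd}+d)$ for such samples. These rules are deterministic because each decision affects just two labelings, so the problem is one of orienting a graph. Hanneke and Shaeiri~\cite{HS} later gave a short route to the corresponding PAC rate by averaging empirical minimizers over random halves of the sample.

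For real-valued labels, one decision affects a continuum of labelings. Qian and Xu~\cite{QX} proved LOO bounds with a constant factor in front of the best loss. Gao and Qian~\cite{GQ} reached coefficient one for $M$ experts and every loss $\psi(|a-y|)$ with $\psi$ continuous, nondecreasing, and zero at zero. When $\psi(1)=1$, their deterministic proper rule has excess loss
\[
O\!\left(\sqrt{\frac{\widehat L^*\log M}{n}}+\frac{\log M}{n}\right),
\]
where $\widehat L^*$ is the best average loss. They conjectured that the pseudo-dimension of the class can replace $\log M$~\cite[Conjecture~2]{GQ}.

The same difficulty appears in auctions, where the price offered to a bidder may depend only on the other bids. Aggarwal et al.~\cite{AFGHIS} derandomized such auctions through hat guessing. Ben-Zwi, Newman, and Wolfovitz~\cite{BNW} used the Lov\'asz local lemma, at a cost that grows with the number of possible bids.

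These methods pay for the number of labels that the experts can tell apart, and the pseudo-dimension does not bound this number. For example, constant experts have pseudo-dimension one. Under a loss close to $\one\{|a-y|>\gamma\}$ they distinguish arbitrarily many labels, and binary search forces linear regret on every sequential predictor. Nor is there a general way to round a randomized rule. Proposition~\ref{prop:noround} gives a problem on which a random expert has total loss $1/2$, while every deterministic rule can be made to lose $n$.

We prove that two dimensions are enough. Let the loss be any function with values in $[0,1]$, let $d_\ell$ be the pseudo-dimension of the loss class, and let $d_\ell^*$ be its dual pseudo-dimension. Then one deterministic rule satisfies, on every sample,
\[
\LOO-\widehat L^*\le C\left(\sqrt{\frac{\widehat L^*D}{n}}+\frac Dn\right),
\qquad D=d_\ell\,d_\ell^*\log^7n .
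\]
In the setting of Gao and Qian this is their conjectured bound with $d\log^7n$ in place of $d$, uniformly over $M$ and $\psi$. The proof uses no order on the predictions, so it also covers vector-valued predictions and problems in which the held-out input is hidden. In particular, every VC class has a deterministic rule that selects a member of the class without seeing the test point and has vanishing excess LOO error on all samples. We fall short of the conjecture as stated, since the logarithms remain. Theorem~\ref{thm:sharp} removes them in several cases.

The proof has two parts. First, the labels outside a block of coordinates determine a polynomial-size menu of experts for that block. For every comparator, the menus contain an expert at least as good on all but $O(d_\ell\log n)$ blocks. The exceptional blocks depend on the hidden labels, so the learner cannot identify them. Second, we refine a deterministic rule down a binary tree of blocks. Each block nearly matches its own menu, and its loss exceeds the loss it inherited by a factor of at most $1+O(\eps)$, with no additive term. Thus all blocks can be refined, while additive costs are charged to only a few of them.

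Several ingredients come from earlier work. The menus combine the random halves of~\cite{HS} with weight doubling, as in Clarkson~\cite{Clarkson}. Menus of labels built by multiplicative weights appear in the multiclass work of Cohen et al.~\cite{Cohen}, and Dewasurendra~\cite{Dew} uses menus in transductive multiclass learning. We also use the fixed-share weights of Herbster and Warmuth~\cite{HW} and rounding by the local lemma as in~\cite{BNW}. Protecting a baseline at very small cost is a theme of Even-Dar et al.~\cite{EKMW} in sequential prediction.

\section{Problem setup}

\subsection{Settings and notations}

Let $n\ge2$. Fix a nonempty set $\F$ of experts, a nonempty set $\Y$ of labels, and losses $\ell_i:\F\times\Y\to[0,1]$ for $i\in[n]$. A sample is a vector $y\in\Y^n$. We write $y_{-i}$ for the labels other than $y_i$, and $y_{-J}$ for the labels outside $J\subseteq[n]$. A \emph{deterministic proper rule} is a family of maps $a_i:\Y^{n-1}\to\F$. Put
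\[
\ell_J(f)=\sum_{i\in J}\ell_i(f,y_i),\qquad
L_J^*=\inf_{f\in\F}\ell_J(f),\qquad L^*=L^*_{[n]},
\]
\[
\LOO(a)=\frac1n\sum_{i=1}^n\ell_i\bigl(a_i(y_{-i}),y_i\bigr),
\qquad \widehat L^*=\frac{L^*}{n}.
\]
For a randomized rule, $\LOO$ is the expected value on the fixed sample. An interval is a set of consecutive coordinates. For a sequence $(u_i)$ we write $u(I)=\sum_{i\in I}u_i$. The letter $C$ denotes universal constants, and $\log$ is the natural logarithm.

Let $d_\ell\ge1$ bound the VC dimension of
\[
\bigl\{(i,t,v)\mapsto\one\{\ell_i(f,t)>v\}:f\in\F\bigr\}.
\]
Let $d_\ell^*\ge1$ bound, for each $i$, the VC dimension of
\[
\bigl\{(f,v)\mapsto\one\{\ell_i(f,t)>v\}:t\in\Y\bigr\}.
\]

The \emph{real-valued setting} is that of~\cite{GQ}. Here $\F\subseteq[0,1]^{[n]}$ is finite, of any size, and $\Y=[0,1]$. The loss is $\ell_i(f,t)=\psi(|f(i)-t|)$, where $\psi$ is continuous and nondecreasing and $\psi(0)=0$. We normalize $\psi(1)=1$. The bounds for $\psi(1)=B$ follow by scaling. In this setting $d\ge1$ bounds the pseudo-dimension of $\F$, which is the VC dimension of $\{(i,t)\mapsto\one\{f(i)>t\}:f\in\F\}$.

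We use two classical results. The first is the local lemma~\cite[Chapter~5]{AS}, and the second is the net theorem~\cite{HWelzl,BEHW}.

\begin{theorem}\label{thm:lll}
Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $N$ of the events, itself included. If $epN\le1$, then with positive probability none of the events occurs.
\end{theorem}

\begin{theorem}\label{thm:net}
Let $\pi$ be a finitely supported distribution, and let $\mathcal R$ be a family of sets with at most $\Pi(s)$ traces on any $s$ points. If $m\ge8/\delta$ and $2\,\Pi(2m)\,2^{-\delta m/2}<1$, then some set of at most $m$ points meets every $R\in\mathcal R$ with $\pi(R)>\delta$.
\end{theorem}

\subsection{Main results}

The main theorem holds for every bounded loss.

\begin{theorem}[General bounded losses]\label{thm:main}
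Let $D=d_\ell\,d_\ell^*\log^7n$. There is a deterministic proper rule $a$ such that every sample satisfies
\begin{equation}\label{eq:main}
\LOO(a)\le\widehat L^*+C\left(\sqrt{\frac{\widehat L^*D}{n}}+\frac Dn\right).
\end{equation}
If $\F$ is finite and the maps $\ell_i(f,\cdot)$ are Borel, then the rule is Borel.
\end{theorem}

\begin{corollary}[Real-valued experts]\label{cor:real}
In the real-valued setting, a deterministic proper Borel rule satisfies \eqref{eq:main} on every sample with $D=d\log^7n$.
\end{corollary}

\begin{corollary}[Classification with a hidden test point]\label{cor:vc}
Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $d^*<2^{d+1}$ be the dual VC dimension of its zero-one loss class. There are deterministic maps that choose a member of $\mathcal H$ from $i$ and the other $n-1$ labeled examples, with the following property. If some member of $\mathcal H$ makes $k$ mistakes on the sample, then the number of LOO mistakes is at most $k+C(\sqrt{kD}+D)$, where $D=d\,d^*\log^7n$.
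\end{corollary}

The next theorem removes the factor $\log^7n$ in parts of the real-valued setting. Its first part adapts an argument of Hanneke and Shaeiri~\cite[Lemma~7]{HS}.

\begin{theorem}[Sharp rates]\label{thm:sharp}
The following hold in the real-valued setting.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A randomized proper rule satisfies \eqref{eq:main} on every sample with $D=d$.
\item If $\psi$ is $\kappa$-Lipschitz, a deterministic proper Borel rule satisfies \eqref{eq:main} on every sample with $D=d+\log(\kappa n)$.
\item If $\psi$ is $\kappa$-Lipschitz, a deterministic proper Borel rule satisfies \eqref{eq:main} on every sample with $D=d$ and an additional term $C(\kappa n)^{1/3}/n$.
\end{enumerate}
\end{theorem}

For absolute and squared loss, part (ii) gives the conjectured bound whenever $d\ge\log n$. Part (iii) gives it for every $d$ on samples with $\widehat L^*\ge n^{-1/3}$.

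\subsection{Proof architecture}

Section~\ref{sec:weights} builds the menus and recalls a weighting scheme with small regret on every interval. Section~\ref{sec:rounding} rounds a randomized rule over a finite alphabet. Section~\ref{sec:proof} contains the refinement step and proves Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}. Section~\ref{sec:discussion} gives lower bounds and open questions.

\section{Exponential weights and menus}\label{sec:weights}

We make three reductions for the proof of Theorem~\ref{thm:main}. They are in force in this section and in Section~\ref{sec:proof}. First, by adding coordinates with zero loss, we assume that $n=2^h$ with $h\ge4$. Second, we assume that $d_\ell^*\le n$, since the theorem is trivial otherwise. Third, we round every loss up to a multiple of $1/n$. This does not decrease the loss of any rule, and it increases $L^*$ by at most one.

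A rounded loss is determined by the $n$ comparisons of the original loss with $0,1/n,\ldots,(n-1)/n$. Sauer's lemma therefore gives, for every sample $y$, every $i$, and every finite $G\subseteq\F$,
\begin{align}
\#\bigl\{(\ell_j(f,y_j))_{j\in[n]}:f\in\F\bigr\}&\le V:=(n^2+1)^{d_\ell},\label{eq:primal}\\
\#\bigl\{(\ell_i(g,t))_{g\in G}:t\in\Y\bigr\}&\le(n|G|+1)^{d_\ell^*}.\label{eq:dual}
\end{align}
We use the two dimensions only through these counts. We also fix a well-ordering of $\F$. Whenever an expert, a finite list of experts, or a table of experts must be chosen, we take the first admissible one.

The first lemma reduces the class to a short list on each block. The list does not depend on the labels in the block, and the conclusion holds for all comparators at once.

\begin{lemma}[Menus]\label{lem:menus}
Let $J_1,\ldots,J_k$ be a partition of $[n]$. There are nonempty sets $E_j=E_j(y_{-J_j})\subseteq\F$ with $|E_j|\le n^5$ such that, for every sample $y$ and every $f\in\F$,
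\[
\min_{g\in E_j}\ell_{J_j}(g)\le\ell_{J_j}(f)
\]
for all but at most $24d_\ell h$ indices $j$.
\end{lemma}

\begin{proof}
For $T\subseteq[k]$, form $\mathcal G_T$ by taking one expert for each loss vector that occurs on $\bigcup_{j\in T}J_j$. By \eqref{eq:primal}, $|\mathcal G_T|\le V$. Give each member weight one, and visit the indices $j\notin T$ in increasing order. Let $\pi_j^T$ be the normalized weights on arrival at $j$. Call $g\in\mathcal G_T$ \emph{rare at $j$} if
\[
\pi_j^T\bigl\{g':\ell_{J_j}(g')\le\ell_{J_j}(g)\bigr\}<1/n .
\]
Double the weights of the rare experts and move to the next index.

Applying the definition to a rare expert of largest loss shows that the rare experts have total mass below $1/n$. Hence the total weight never exceeds $V(1+1/n)^n\le eV$, and each expert is rare at most $\log_2V+2$ times.

Let $\pi_j$ be the average of $\pi_j^T$ over all $T\not\ni j$. This distribution has finite support and depends only on $y_{-J_j}$. Consider the sets
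\[
\Bigl\{g\in\F:\sum_{i\in J_j}\ell_i(g,t_i)\le v\Bigr\},\qquad t\in\Y^{J_j},\ v\in\mathbb R .
\]
By \eqref{eq:dual} they have at most $(s+1)(ns+1)^{nd_\ell^*}\le(ns+1)^{2n^2}$ traces on $s$ experts. Theorem~\ref{thm:net} applies with $\delta=1/(2n)$ and $m=n^5$, because $1+14n^2h<n^4/4$ for $h\ge4$. Let $E_j$ be the resulting net for $\pi_j$.

Now fix $y$ and $f$, and put $R_j=\{g:\ell_{J_j}(g)\le\ell_{J_j}(f)\}$. Say that $j$ \emph{fails for $T$} if $j\notin T$ and $\pi_j^T(R_j)<1/n$. Draw $T$ uniformly at random. Let $g_T\in\mathcal G_T$ have the same losses as $f$ on the blocks in $T$, and let $N_T$ count the blocks on which their loss vectors differ. A fixed loss vector that differs from that of $f$ on at least $s$ blocks agrees with it on the blocks in $T$ with probability at most $2^{-s}$. Thus $\Pp(N_T\ge s)\le V2^{-s}$, and $\E N_T\le\log_2V+2$.

If $j$ fails and the two loss vectors agree on $J_j$, then $g_T$ is rare at $j$. So the expected number of failing indices is at most $2\log_2V+4$.

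Finally, if $E_j$ misses $R_j$, then $\pi_j(R_j)\le1/(2n)$. By Markov's inequality, $j$ then fails with probability at least $1/2$ given $j\notin T$, and hence with probability at least $1/4$. The number of such $j$ is at most $8\log_2V+16\le24d_\ell h$.
\end{proof}

The second lemma is the usual interval bound for fixed share~\cite{HW}.

\begin{lemma}\label{lem:share}
Let $0<\eps\le1$, and let $c_{i,r}\in[0,1]$ be the costs of $N$ options over at most $n$ consecutive rounds. There are probability vectors $w_i$, each depending only on the earlier costs, such that for every interval $I$ and every option $r$,
\[
\sum_{i\in I}\langle w_i,c_i\rangle\le(1+\eps)\left(\sum_{i\in I}c_{i,r}+\frac{\log(4nN)}{\eps}\right).
\]
\end{lemma}

\begin{proof}
Start from uniform weights and set
\[
w_{i+1,r}=\Bigl(1-\frac1n\Bigr)\frac{w_{i,r}e^{-\eps c_{i,r}}}{W_i}+\frac1{nN},
\qquad W_i=\sum_{r'}w_{i,r'}e^{-\eps c_{i,r'}} .
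\]
Convexity gives $W_i\le\exp\{-(1-e^{-\eps})\langle w_i,c_i\rangle\}$. Option $r$ has weight at least $1/(nN)$ at the start of $I$ and at most one after its end. Since $(1-1/n)^n\ge1/4$,
\[
1\ge\frac1{4nN}\exp\Bigl\{-\eps\sum_{i\in I}c_{i,r}+(1-e^{-\eps})\sum_{i\in I}\langle w_i,c_i\rangle\Bigr\}.
\]
Take logarithms and use $\eps/(1-e^{-\eps})\le1+\eps$.
\end{proof}

\section{Grouped rounding on all intervals}\label{sec:rounding}

When each label is one of finitely many symbols, a deterministic rule is a finite table with one entry for each pair $(i,z_{-i})$. We need a table whose error on every interval is controlled by the variance of the randomized rule it replaces.

\begin{lemma}\label{lem:round}
Let $J\subseteq[n]$ be an interval and $G$ a finite set. For $i\in J$, let $Z_i$ be an alphabet of size at most $K$, and let $c_i:G\times Z_i\to[0,1]$. For each $i$ and $z_{-i}$, let $\mu_{i,z_{-i}}$ be a distribution on $G$. For $z\in\prod_{i\in J}Z_i$, write $\bar c_i(z)$ and $\sigma_i^2(z)$ for the mean and variance of $c_i(g,z_i)$ under $g\sim\mu_{i,z_{-i}}$. If $b\ge\log(6n^3K)$, there are maps $a_i(z_{-i})\in G$ such that
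\[
\Bigl|\sum_{i\in I}\bigl(c_i(a_i(z_{-i}),z_i)-\bar c_i(z)\bigr)\Bigr|
\le\sqrt{2b\sum_{i\in I}\sigma_i^2(z)}+b
\]
for every $z$ and every interval $I\subseteq J$.
\end{lemma}

\begin{proof}
Draw the entries $a_i(z_{-i})$ independently from their distributions. By Bernstein's inequality, the bound fails for a given pair $(z,I)$ with probability at most $2e^{-b}$. Two such events share an entry only if their sequences differ in at most one coordinate. There are at most $nK$ such sequences and $n^2$ intervals. Since $2e\cdot e^{-b}n^3K\le1$, Theorem~\ref{thm:lll} applies.
\end{proof}

\section{Proof of the general inequality}\label{sec:proof}

We first prove a bound at a fixed rate, on all intervals simultaneously.

\begin{proposition}\label{prop:fixed}
Let $D_0=2^{20}d_\ell d_\ell^*h^7$. For every $0<\eta\le1$ there is a deterministic proper rule such that, for every sample and every interval $I$,
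\[
\sum_{i\in I}\ell_i\bigl(a_i(y_{-i}),y_i\bigr)\le(1+\eta)L_I^*+\frac{D_0}{\eta}.
\]
\end{proposition}

Throughout its proof we set
\[
\eps=\frac{\eta}{16h},\qquad b=12d_\ell^*h,\qquad
\Gamma=\frac{4h^2b}{\eps},\qquad\Delta=8\Gamma .
\]

\subsection{The tree of blocks}

For $0\le k\le h$, divide $[n]$ into $2^k$ consecutive intervals of equal length, called the \emph{blocks of level $k$}. For each $k\ge1$, Lemma~\ref{lem:menus} gives every block $J$ of that level a menu $E_J$. Write
\[
v_J=\min_{g\in E_J}\ell_J(g).
\]
Fix an expert $f_0$. Let $G_J$ consist of $f_0$ and the menus of all blocks that contain $J$, including $J$ itself. This set depends only on $y_{-J}$, and $|G_J|\le1+hn^5\le n^6$.

With $y_{-J}$ fixed, the \emph{symbol} of coordinate $i\in J$ is
\[
z_i=(\ell_i(g,y_i))_{g\in G_J}.
\]
By \eqref{eq:dual} it takes at most $K=n^{8d_\ell^*}$ values, and $b\ge\log(6n^3K)$.

At each level $k$ we construct experts $a_i^k$ and distributions $P_i^k$ on $\F$, as functions of the sample. Their losses are denoted by
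\[
\alpha_i^k=\ell_i(a_i^k,y_i),\qquad p_i^k=\E_{g\sim P_i^k}\,\ell_i(g,y_i).
\]
We maintain two properties for every block $J$ of level $k$.
\begin{enumerate}[label=(\Alph*)]
\item Fix $y_{-J}$ and let $i\in J$. Then $a_i^k\in G_J$ depends only on the symbols $z_j$ with $j\in J\setminus\{i\}$. The distribution $P_i^k$ is supported on $G_J$ and depends only on the symbols $z_j$ with $j\in J$ and $j<i$.
\item On every sample and every interval $I\subseteq J$,
\[
|\alpha^k(I)-p^k(I)|\le\frac kh\bigl(\eps\,p^k(I)+\Gamma\bigr).
\]
\end{enumerate}
At level zero, take $a_i^0=f_0$ and let $P_i^0$ be the point mass at $f_0$.

Property (A) implies that $a^k$ is a LOO rule. The distributions are needed because coordinate $i$ cannot evaluate the earlier losses of $a^k$, which depend on $y_i$. It can evaluate the earlier losses of $P^k$ within its block, and (B) says that these are a good substitute.

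\subsection{Refining one block}

\begin{lemma}[Refinement]\label{lem:refine}
Let $1\le k\le h$, and suppose that \textup{(A)} and \textup{(B)} hold at level $k-1$. Then they can be achieved at level $k$ so that, on every sample and every block $J$ of level $k$,
\begin{align}
\alpha^k(J)&\le(1+8\eps)\,v_J+12h\Gamma,\label{eq:progress}\\
\alpha^k(J)&\le(1+8\eps)\,\alpha^{k-1}(J).\label{eq:safety}
\end{align}
\end{lemma}

\begin{proof}
Fix $J$ and $y_{-J}$. Write $a,P,\alpha,p$ for the objects of level $k-1$, and use primes for level $k$. The symbols of the parent block are now fixed outside $J$. Inside $J$ they are subvectors of the symbols of $J$. Hence $a$ and $P$ already satisfy (A) for $J$. All indices below lie in $J$.

\paragraph{Step one. Construct the new rule.}
Apply Lemma~\ref{lem:share} on $J$, with one option for each expert in $E_J$ and one option that plays $P_i$. Let $Q_i$ be the resulting distribution on $G_J$, and let $q_i$ be its expected loss. There are at most $n^5+1$ options, so the additive term in that lemma is at most $14h/\eps\le\Gamma$. With $x_i=(1+\eps)p_i-q_i$, we obtain
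\begin{equation}\label{eq:q}
q(J)\le(1+\eps)v_J+\Gamma,\qquad
x(I)\ge-\Gamma\quad\text{for every interval }I\subseteq J .
\end{equation}
Also $x_i\le2$. Define the advantage of $Q$ before coordinate $i$, its running maximum, and a mixing weight by
\[
X_i=\sum_{j<i}x_j,\qquad m_i=\max_{j\le i}X_j,\qquad
\lambda_i=
\begin{cases}
0,&m_i<\Delta,\\
\min\{1,\,e^{m_i/\Delta}/n\},&m_i\ge\Delta .
\end{cases}
\]
The sequence $\lambda_i$ is nondecreasing and starts at zero. Both $Q_i$ and $\lambda_i$ depend only on the symbols before $i$. Set
\[
P_i'=(1-\lambda_i)P_i+\lambda_iQ_i,\qquad
\mu_i=(1-\lambda_i)\delta_{a_i}+\lambda_iQ_i,
\]
where $\delta_{a_i}$ is the point mass at the inherited choice. The distribution $\mu_i$ depends only on the symbols other than $z_i$, and the loss of any expert in $G_J$ can be read from $z_i$. Apply Lemma~\ref{lem:round} to these distributions to obtain $a'$. Then (A) holds.

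The rest of the proof concerns an arbitrary fixed $y_J$. The loss under $\mu_i$ has mean and variance satisfying
\begin{equation}\label{eq:var}
\bar c_i=(1-\lambda_i)\alpha_i+\lambda_iq_i,\qquad
\sigma_i^2\le\bar c_i,\qquad
\sigma_i^2\le\lambda_i(\alpha_i+q_i).
\end{equation}
The last inequality bounds the variance by the mean squared distance to $\alpha_i$.

\paragraph{Step two. Preserve the interval estimate.}
Let $w_i\in[0,\bar w]$ be monotone on an interval $I\subseteq J$. Then $w_i=\int_0^{\bar w}\one\{w_i>u\}\,du$, and each set $\{i\in I:w_i>u\}$ is an interval. So (B) at level $k-1$ gives
\begin{equation}\label{eq:monotone}
\Bigl|\sum_{i\in I}w_i(\alpha_i-p_i)\Bigr|
\le\frac{k-1}{h}\Bigl(\eps\sum_{i\in I}w_ip_i+\bar w\,\Gamma\Bigr).
\end{equation}
Taking $w_i=1-\lambda_i$, we get
\[
|\bar c(I)-p'(I)|\le\frac{k-1}{h}\bigl(\eps p'(I)+\Gamma\bigr),
\qquad\text{and so}\qquad \bar c(I)\le2p'(I)+\Gamma .
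\]
By Lemma~\ref{lem:round} and the first variance bound in \eqref{eq:var},
\[
|\alpha'(I)-\bar c(I)|\le\sqrt{2b\,\bar c(I)}+b
\le\frac{\eps}{2h}\bar c(I)+\frac{2hb}{\eps}
\le\frac1h\bigl(\eps p'(I)+\Gamma\bigr).
\]
Adding the two estimates proves (B) at level $k$.

\paragraph{Step three. Compare with the menu.}
For $0<u<1$, the set $\{i:1-\lambda_i>u\}$ is a nonempty prefix of $J$. Its last coordinate $t$ has $\lambda_t<1$, so $m_t\le\Delta h$. The sum of the $x_i$ over this prefix is therefore at most $\Delta h+2$. Integrating over $u$ gives
\[
p'(J)-q(J)=\sum_i(1-\lambda_i)(p_i-q_i)\le\sum_i(1-\lambda_i)x_i\le8h\Gamma+2 .
\]
By \eqref{eq:q}, $p'(J)\le(1+\eps)v_J+9h\Gamma$. Step two gives $\alpha'(J)\le(1+\eps)p'(J)+\Gamma$. Since $\eps\le1/4$ and $h\ge4$, this proves \eqref{eq:progress}.

\paragraph{Step four. Compare with the inherited rule.}
Let $\bar\lambda$ and $\bar m$ be the last values of $\lambda_i$ and $m_i$. The entries of the table in Lemma~\ref{lem:round} are drawn from the $\mu_i$, so we may require them to lie in the supports. If $\bar\lambda=0$, then $a_i'=a_i$ on this sample, and \eqref{eq:safety} holds.

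Suppose that $\bar\lambda>0$. Then $\bar\lambda\ge e/n$ and $\Delta\le\bar m\le2p(J)\le2n$. In particular $p(J)\ge4\Gamma$. From (B) and \eqref{eq:q},
\begin{equation}\label{eq:comparable}
\tfrac12p(J)\le\alpha(J)\le\tfrac32p(J),\qquad q(J)\le\tfrac32p(J).
\end{equation}

We show that mixing in $Q$ earns enough to pay for the rounding. For $0<u<\bar\lambda$, the set $I_u=\{i:\lambda_i>u\}$ is a suffix of $J$. Let $s$ be its first coordinate. Then $s-1\in J$ and $\lambda_{s-1}\le u<1$, so
\[
X_s\le m_{s-1}+2\le\Delta\max\{1,\log(nu)\}+2 .
\]
On the other hand, \eqref{eq:q} gives $x(J)\ge\bar m-\Gamma\ge\Delta\log(n\bar\lambda)-\Gamma$. Since $x(I_u)=x(J)-X_s$,
\begin{align*}
\sum_i\lambda_ix_i=\int_0^{\bar\lambda}x(I_u)\,du
&\ge\Delta\int_0^{\bar\lambda}\bigl(\log(n\bar\lambda)-\max\{1,\log(nu)\}\bigr)\,du-\bar\lambda(\Gamma+2)\\
&=\Delta\Bigl(\bar\lambda-\frac en\Bigr)-\bar\lambda(\Gamma+2)
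\ \ge\ 2\bar\lambda\Gamma-6 .
\end{align*}
The last inequality uses $\Delta=8\Gamma\le2n$. Now apply \eqref{eq:monotone} with $w_i=\lambda_i$. It gives $\sum_i\lambda_i\alpha_i\ge(1-\eps)\sum_i\lambda_ip_i-\bar\lambda\Gamma$, and hence
\begin{equation}\label{eq:gain}
\bar c(J)-\alpha(J)=\sum_i\lambda_i(q_i-\alpha_i)
\le2\eps p(J)+\bar\lambda\Gamma-\sum_i\lambda_ix_i
\le2\eps p(J)+6-\bar\lambda\Gamma .
\end{equation}
By \eqref{eq:comparable} and the second variance bound in \eqref{eq:var}, $\sum_i\sigma_i^2\le3\bar\lambda p(J)$. Lemma~\ref{lem:round} then gives
\begin{equation}\label{eq:cost}
\alpha'(J)-\bar c(J)\le\sqrt{6b\bar\lambda p(J)}+b
\le\eps p(J)+\frac{3b}{2\eps}\bar\lambda+b .
\end{equation}
Add \eqref{eq:gain} and \eqref{eq:cost}. We have $3b/(2\eps)\le\Gamma$ and $b+6\le\eps\Gamma\le\eps p(J)$. Therefore
\[
\alpha'(J)-\alpha(J)\le4\eps p(J)\le8\eps\,\alpha(J),
\]
which is \eqref{eq:safety}.
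\end{proof}

\subsection{Complete proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Use the rule $a^h$. Let $J$ be a block of level at least one. Apply \eqref{eq:progress} to $J$, and then \eqref{eq:safety} to all its descendants, one level at a time. Since $(1+8\eps)^h\le e^{\eta/2}\le1+\eta$,
\begin{equation}\label{eq:block}
\alpha^h(J)\le(1+\eta)v_J+24h\Gamma .
\end{equation}

Fix a sample, an interval $I$, and an expert $f$. Call a block \emph{served} if it has level at least one, lies in $I$, and satisfies $v_J\le\ell_J(f)$. The maximal served blocks are disjoint, and their parents are not served. Such a parent is the root, or is one of at most two blocks per level that meet $I$ without lying in it, or is one of at most $24d_\ell h$ exceptions per level in Lemma~\ref{lem:menus}. So the number of maximal served blocks is at most
\[
2(1+2h+24d_\ell h^2)\le50d_\ell h^2 .
\]
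A coordinate of $I$ outside these blocks is an exception at level $h$, so there are at most $24d_\ell h$ of them. Summing \eqref{eq:block} gives
\[
\alpha^h(I)\le(1+\eta)\ell_I(f)+1200\,d_\ell h^3\Gamma+24d_\ell h .
\]
Since $\Gamma=768\,d_\ell^*h^4/\eta$, the last two terms total at most $D_0/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose the rate by doubling along prefixes, as in~\cite{GQ}. At coordinate $i$, let $s\ge0$ be the integer with
\[
4^sD_0\le D_0+L^*_{\{1,\ldots,i-1\}}<4^{s+1}D_0,
\]
and use the rule of Proposition~\ref{prop:fixed} with $\eta=2^{-s}$. This choice does not involve $y_i$. The coordinates with a given $s$ form an interval $I_s$, and $L^*_{I_s}\le4^{s+1}D_0$ because one coordinate adds at most one to the best prefix loss. The loss on $I_s$ is therefore at most $L^*_{I_s}+5\cdot2^sD_0$.

We have $\sum_sL^*_{I_s}\le L^*$, and every $s$ in use satisfies $4^sD_0\le D_0+L^*$. So the total loss is at most
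\[
L^*+10\sqrt{D_0(D_0+L^*)} .
\]
Undoing the reductions of Section~\ref{sec:weights} and dividing by $n$ gives \eqref{eq:main}.

The rule depends on each label $y_j$ only through the rounded losses of the experts at $j$. If $\F$ is finite, this vector takes finitely many values. It is a Borel function of $y_j$ when the losses are Borel, and then the rule is Borel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
For $v\ge0$, the set $\{x\in[0,1]:\psi(|x-t|)>v\}$ is the disjoint union of an initial segment and a final segment of $[0,1]$, either of which may be empty. We call such segments \emph{tails}. Since $\F$ is finite, the statement that $f(i)$ lies in a given tail is a comparison $f(i)>\theta$, its negation, or a constant. By Sauer's lemma, the loss class has at most $(es/d)^{2d}$ patterns on $s\ge d$ triples $(i,t,v)$. As $(10e)^2<2^{10}$, we may take $d_\ell=10d$.

For fixed $(f,v)$, the indicator $\one\{\psi(|f(i)-t|)>v\}$ changes at most twice as $t$ increases. So $s$ such indicators have at most $2s+1$ joint patterns, and we may take $d_\ell^*=2$.
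\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Take $\F=\mathcal H$, $\Y=\mathcal X\times\{0,1\}$, and $\ell_i(f,(x,u))=\one\{f(x)\ne u\}$. Then $d_\ell=d$ and $d_\ell^*=d^*$. The inequality $d^*<2^{d+1}$ is due to Assouad~\cite{Assouad}.
\end{proof}

\section{Proof of the sharp rates}\label{sec:sharp}

We now work in the real-valued setting with the original losses. Tails are as in the proof of Corollary~\ref{cor:real}. We use the standard bound
\begin{equation}\label{eq:rad}
\E\max_{e\in\mathcal V}\sum_{i=1}^m\xi_ie_i\le c_0\sqrt{dm}
\end{equation}
for $\mathcal V\subseteq\{0,1\}^m$ of VC dimension at most $d$. Here the $\xi_i$ are independent uniform signs and $c_0$ is universal~\cite[Sections~3.2 and~4.3]{DL}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $T\subseteq[n]$, let $f_T$ be the first minimizer of $\ell_T$. Draw $T$ uniformly at random. The law $\nu_i$ of $f_T(i)$ given $i\notin T$ depends only on $y_{-i}$.

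\paragraph{Step one. Compare omitted and retained coordinates.}
Fix a tail $H_i$ for each $i$, and put $r_i=\Pp(f_T(i)\in H_i\mid i\in T)$. The vectors $(\one\{f(i)\in H_i\})_i$, for $f\in\F$, form a class of VC dimension at most $d$. Fix $\eta>0$ and let $I=\{i:\nu_i(H_i)>\eta\}$. Set $\xi_i=1$ if $i\notin T$ and $\xi_i=-1$ otherwise. By \eqref{eq:rad},
\[
\sum_{i\in I}\bigl(\nu_i(H_i)-r_i\bigr)
=2\,\E\sum_{i\in I}\xi_i\one\{f_T(i)\in H_i\}
\le2c_0\sqrt{d|I|}\le\eta|I|+\frac{c_0^2d}{\eta}.
\]
This is the truncation argument of~\cite{HS}, and it gives
\begin{equation}\label{eq:trunc}
\sum_{i=1}^n\bigl(\nu_i(H_i)-\eta\bigr)_+\le\sum_{i=1}^nr_i+\frac{c_0^2d}{\eta}.
\end{equation}

\paragraph{Step two. Predict a trimmed quantile.}
Let
\[
\eta=\frac14\sqrt{\frac{d}{L^*+d}},\qquad
\eta_i=\frac14\sqrt{\frac{d}{L^*_{[n]\setminus\{i\}}+d}} .
\]
Deleting one coordinate lowers the best loss by at most one, so $\eta\le\eta_i\le\min\{\sqrt2\,\eta,1/4\}$. At coordinate $i$, draw $U$ uniformly from $[\eta_i,1-\eta_i]$ and predict the $U$-quantile of $\nu_i$. This is the value of some expert, and it is computed without $y_i$. It falls in a tail $H$ with probability at most
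\[
\frac{(\nu_i(H)-\eta_i)_+}{1-2\eta_i}\le(1+6\eta)\bigl(\nu_i(H)-\eta\bigr)_+ .
\]

For $v\in[0,1]$, let $H_{i,v}^-$ and $H_{i,v}^+$ be the two tails on which the loss against $y_i$ exceeds $v$. Then
\[
\psi(|x-y_i|)=\int_0^1\bigl(\one\{x\in H_{i,v}^-\}+\one\{x\in H_{i,v}^+\}\bigr)\,dv .
\]
Apply \eqref{eq:trunc} for each $v$ and each side, and integrate. The terms $r_i$ contribute
\[
\sum_{i=1}^n\E[\ell_i(f_T,y_i)\mid i\in T]=2\,\E\,\ell_T(f_T)\le2\min_{f\in\F}\E\,\ell_T(f)=L^* .
\]
The expected total loss is therefore at most
\[
(1+6\eta)\Bigl(L^*+\frac{2c_0^2d}{\eta}\Bigr)\le L^*+C\bigl(\sqrt{L^*d}+d\bigr).
\]
This proves (i).

\paragraph{Step three. Round for Lipschitz losses.}
Note that $\kappa\ge1$. Move each label by at most $1/K$ to a grid of $K$ points, and run the rule of part (i) on the new labels. The move changes the total loss of any sequence of predictions by at most $\kappa n/K$.

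For (ii), take $K=\lceil\kappa n\rceil$ and apply Lemma~\ref{lem:round} with $b=\log(6n^3K)$. The total variance is at most the expected loss, which is at most $C(L^*+d)$. So rounding costs at most $C\sqrt{(L^*+d)\log(\kappa n)}+C\log(\kappa n)$.

For (iii), use the rounding lemma of Gao and Qian~\cite[Lemma~4.1]{GQ}. Suppose that changing one table entry changes the vector of total losses, indexed by the samples, by at most $D_1$ in Euclidean norm. Their lemma states that some deterministic table is then within $36D_1$ of the randomized rule on every sample. Here one entry affects $K$ samples, so $D_1=\sqrt K$ suffices. Take $K=\lceil(\kappa n)^{2/3}\rceil$. Both $\sqrt K$ and $\kappa n/K$ are then $O((\kappa n)^{1/3})$.

In both cases the rule depends only on the grid labels, so it is Borel.
\end{proof}

\section{Discussions}\label{sec:discussion}

We first compare the upper bounds with lower bounds. A class of $2^d$ experts has pseudo-dimension at most $d$. By \cite[Theorem~2.3]{GQ}, for each $r\in[0,1]$ some such class forces excess loss of order
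\[
\min\Bigl\{1,\ \sqrt{\frac{rd}{n}}+\frac dn\Bigr\}
\]
on samples with $\widehat L^*\le r$, even for randomized proper rules. So Theorem~\ref{thm:sharp}(i) is minimax optimal up to constants, and Corollary~\ref{cor:real} is optimal up to the logarithmic factor.

In the generality of Theorem~\ref{thm:main}, some logarithmic factor is necessary. The reason is the coupon collector argument familiar from proper learning~\cite{BHMZ}. Take $\F=\Y=[N]$ with $N=\lceil2n/\log n\rceil$ and $\ell_i(f,t)=\one\{f=t\}$, so that $d_\ell=d_\ell^*=1$. Draw $f^*$ uniformly, and draw the labels independently and uniformly from $[N]\setminus\{f^*\}$. Then $L^*=0$. For large $n$, with probability at least $1/2$, two or more values are absent from $y_{-i}$. Given $y_{-i}$, the expert $f^*$ is uniform on the absent values, so every choice then has expected loss at least $1/(2N)$. The expected total loss is at least $n/(4N)$, which is of order $\log n$.

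Finally, Theorem~\ref{thm:main} cannot follow from a rounding principle that holds for all problems. The construction below resembles the hat guessing strategies of Butler et al.~\cite{Butler}.

\begin{proposition}\label{prop:noround}
For every $n$ there are finite sets $\F$ and $\Y$ and a zero-one loss with the following properties. On every sample, $L^*=0$ and a uniformly random expert has expected total loss $1/2$. Every deterministic proper rule has total loss $n$ on some sample.
\end{proposition}

\begin{proof}
Set $r_n=1$, and define $N_i=\binom{2nr_i}{r_i}$ and $r_{i-1}=r_iN_i$ recursively. Thus $r_i=\prod_{j>i}N_j$. Let $|\F|=2nr_1$, let $\Y$ consist of the subsets of $\F$ of size $r_1$, and put $\ell_i(f,t)=\one\{f\in t\}$. Each label contains a $1/(2n)$ fraction of the experts, which gives the first two claims.

For each $i$, split $\F$ into $2nr_i$ equal cells, and let $\Y_i\subseteq\Y$ consist of the $N_i$ unions of $r_i$ cells. Any $r_i$ experts lie in a common member of $\Y_i$. Given a rule, choose $y_1,\ldots,y_n$ in order. Once the labels before $i$ are fixed, there are $r_i$ continuations in $\prod_{j>i}\Y_j$. Choose $y_i\in\Y_i$ to contain $a_i(y_{-i})$ for all of them. The rule loses at every coordinate of the resulting sample.
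\end{proof}

Two questions remain.

\paragraph{Question 1 (The logarithms).}
In the real-valued setting, does a deterministic proper rule attain \eqref{eq:main} with $D=d$? This is Conjecture~2 of~\cite{GQ}. By Theorem~\ref{thm:sharp}(i), a counterexample would have to separate deterministic from randomized rules. By Corollary~\ref{cor:real}, it could violate the conjectured bound by at most a polylogarithmic factor.

\paragraph{Question 2 (The dual dimension).}
Can $d_\ell^*$ be removed from Theorem~\ref{thm:main}? For $M$ experts with arbitrary losses, one may take $d_\ell=\log_2M$ and $d_\ell^*=M$. We do not know whether deterministic rules have vanishing excess loss when $M=n^2$.

\end{document}
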